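# The Best Convex Penalty for Multitask Predictors with Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks have unequal sample sizes, the usual trace-norm penalty divides each predictor by the square root of its count. We determine how much can be gained by replacing it with any other convex penalty. The setting is low-rank regression with the task-balanced squared loss and well-conditioned designs. For every list of counts, we prove a lower bound on the worst-case risk of all convex penalties, even when the regularization parameter is chosen with knowledge of the truth. A trace norm with capped counts attains this bound up to an absolute constant. For rank one under strong imbalance, the leading constants also agree. We find the worst-case loss from uncapped counts in every dimension; with $T$ tasks and rank $r$, it reaches order $(T/r)^{3/4}$. Adding observations can increase the worst-case risk of the uncapped estimator by a polynomial factor. A two-stage estimator can outperform every convex penalty by an unbounded factor.

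## 1 Introduction

A shared representation should let tasks with many observations help tasks with few. Consider $T$ predictors in a $d$-dimensional feature space, with coefficient vectors $f_1,\dots,f_T$ forming the columns of $F$. Task $t$ has $n_t$ observations, and $D_{\mathbf n}=\operatorname{diag}(n_1,\dots,n_T)$. Following Pontil and Maurer (2013), Mohammadigohari (2026) gives all tasks equal weight in the loss and uses the penalty

$$\mathcal J_{\mathbf n}(F)=\|FD_{\mathbf n}^{-1/2}\|_*. \tag{1}$$

That paper computes the Rademacher complexity of the balls of this norm exactly. Its experiments favor (1) over the unweighted trace norm on average, with mixed results for the least-sampled tasks. An exact complexity formula does not tell us whether another penalty would predict better. We ask how far (1) can be improved among all convex penalties.

Suppose that $F$ has rank at most $r$ and that each of its directions is spread over at least $m$ tasks, as defined in Section 4. Let $n_{\mathrm H}$ be the harmonic mean of all counts. Let $n_{[-2]}$ be the power mean of order $-2$ of the $rm$ smallest counts. For $r\le m$ and unit noise variance, our main result gives

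$$\inf_{R\text{ convex}}\ \{\text{worst-case excess risk with penalty }R\}\ \asymp\ \frac{r}{n_{\mathrm H}}+\frac{rd}{T\,n_{[-2]}}. \tag{2}$$

Theorem 1 also covers $r>m$. The rate is attained by replacing $n_t$ in (1) with $\min\{n_t,\nu\}$, for an explicit cap $\nu$.

For tasks of norm at most one, $\mathcal J_{\mathbf n}(F)\le\sqrt{rT/n_{\mathrm H}}$. One might therefore expect a localized complexity analysis to give the rate $r(d+T)/(Tn_{\mathrm H})$. Some estimator does attain that rate when $m\asymp T/r$. By (2), every convex penalty can miss it by a factor of order $\sqrt T$.

**Contributions.**

- **A lower bound for all convex penalties.** We identify the optimal rate for every list of counts and attain it by capping. For rank one under strong imbalance, we obtain the leading constant.
- **The cost of inverse-square-root weights.** The largest possible improvement over (1) has order $\min\{d/r,(1+T/d)\sqrt m\}$. The worst-case risk of (1) is not monotone in the counts.
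- **Separation from unrestricted estimation.** An explicit example separates (1), the best convex penalty and a two-stage estimator.

Sections 3 and 4 fix the model. Sections 5–7 state the results, and Appendix A proves them.

## 2 Related work

**Weighted trace norms.** The weights in (1) are due to Pontil and Maurer (2013). Their guarantees, and those of Mohammadigohari (2026), are uniform bounds over norm balls. Fast rates for low-rank regression appear in Negahban and Wainwright (2011) and, for few observations per task, in Boursier et al. (2022). In matrix completion, Foygel et al. (2011) repair a failure of the weighted trace norm by mixing the sampling marginals with the uniform distribution. Capping is a close relative of that smoothing, since both keep weights from becoming too small. Here the level is determined by the counts and is proved optimal against all convex penalties.

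**Risk of a given penalty.** Donoho and Gavish (2014) compute the minimax risk of singular-value thresholding under equal noise levels. Oymak and Hassibi (2016) bound denoising error by the distance from the noise to a scaled subdifferential, and our upper bound starts from this inequality. Bellec (2018) obtains lower bounds from the noise left by a small penalty and the bias caused by a large one, including under data-driven tuning. Our lower bound for (1) uses the same dichotomy.

**Optimizing over convex penalties.** Chandrasekaran et al. (2012) analyze recovery through cones associated with the convex hull of a set of atoms. Traonmilin et al. (2021) reduce the search for an optimal regularizer in noiseless recovery to atomic norms. They prove that the nuclear norm is optimal for criteria based on restricted isometry. Our Lemma 1 is a noisy counterpart of this reduction that holds along the whole regularization path. Celentano and Montanari (2022) prove asymptotic barriers for convex penalties in regression with Gaussian designs. Tian et al. (2026) give lower bounds for classes of multitask penalties under contamination. These works do not determine the effect of unequal counts on the best convex penalty.

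**Spectral estimators.** Niu et al. (2024) estimate a shared subspace from unequal samples, and Cai et al. (2026) obtain sharp subspace rates for equal samples. Leeb (2019) studies spectral denoising with heteroscedastic noise. Proposition 1 is an elementary bound of this kind and serves only as a benchmark.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm and $\|\cdot\|_*$ for the trace norm. The columns of $F,G,Z$ are $f_t,g_t,z_t$. The matrix $F_I$ keeps the columns indexed by $I$ and sets the others to zero. We put $x_+=\max\{x,0\}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 4 Setting and worst-case risk

Fix positive integers $d,T,r,m$ with $r\le d$ and $2rm\le T$. Order the counts as $n_1\le\dots\le n_T$, and put

$$N=rm,\qquad S=\sum_{t=1}^T\frac1{n_t},\qquad n_{[-p]}=\Big(\frac1N\sum_{t\le N}n_t^{-p}\Big)^{-1/p}.$$

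We observe $y_t=X_tf_t+\xi_t$, with independent $\xi_t\sim\mathsf N(0,I_{n_t})$. A noise variance $\sigma^2$ would multiply all risks by $\sigma^2$. The features are orthonormal under the input law, so the task-average excess risk of $\widehat F$ is $\|\widehat F-F\|^2/T$. This is the regression model and metric of Mohammadigohari (2026, Appendix G).

We condition on the designs and assume that, for some $\varepsilon\in[0,1/2]$,

$$(1-\varepsilon)I_d\preceq H_t:=X_t^\top X_t/n_t\preceq(1+\varepsilon)I_d\qquad\text{for all }t. \tag{3}$$

Under a leverage bound $L$, Theorem 3 of that paper gives (3) with probability at least $1-\delta$ when $n_1\ge3L\varepsilon^{-2}\log(2dT/\delta)$.

Let $\ell_t(F)$ be the $t$th diagonal entry of the orthogonal projector onto the row space of $F$. The parameter class is

$$\mathcal M=\{F\in\mathbb R^{d\times T}:\ \operatorname{rank}F\le r,\ \ \ell_t(F)\le1/m\text{ for all }t\}.$$

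This is the usual incoherence condition, with coherence $T/(rm)$. It is vacuous for $m=1$. It holds, for example, when $r$ groups of $m$ tasks each share one predictor and the other tasks vanish.

A *penalty* is a proper lower-semicontinuous convex function $R:\mathbb R^{d\times T}\to(-\infty,+\infty]$. It may depend on $r$, $m$, the counts and the designs. For $\lambda>0$, let

$$\widehat F_\lambda=\arg\min_B\Big\{\sum_{t=1}^T\frac{\|X_tb_t-y_t\|^2}{2n_t}+\lambda R(B)\Big\}, \tag{4}$$

where $b_t$ is the $t$th column of $B$. By (3), the minimizer is unique and continuous in $\lambda$ and the responses. Define

$$\mathcal E(R)=\sup_{F\in\mathcal M}\ \mathbb E\inf_{\lambda>0}\frac{\|\widehat F_\lambda-F\|^2}{T},\qquad \mathcal E_{\mathrm{cvx}}=\inf_R\mathcal E(R).$$

The infimum over $\lambda$ is inside the expectation. Lower bounds on $\mathcal E$ therefore apply to validation and to every other tuning rule.

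## 5 Limits of convex penalties

### 5.1 The optimal rate

Let $\psi(q)=q\min\{q,m\}$. Define the *effective count* $n_*>n_1$ by

$$\sum_{t\le N}\psi(q_t)=N,\qquad q_t=\Big(\frac{n_*}{n_t}-1\Big)_+\quad(1\le t\le T). \tag{5}$$

The sum increases continuously and strictly from zero to infinity as $n_*$ increases from $n_1$, so the solution is unique. Set

$$\nu=\min\{n_*,d/S\},\qquad \mathcal J_{\mathrm{cap}}(F)=\big\|F\operatorname{diag}(\min\{n_t,\nu\})^{-1/2}\big\|_*.$$

**Theorem 1 (Capped counts are optimal among convex penalties).** *For all counts and all designs satisfying (3),*

$$\mathcal E_{\mathrm{cvx}}\ \asymp\ \mathcal E(\mathcal J_{\mathrm{cap}})\ \asymp\ \frac{rd}{T\nu}\ \asymp\ \frac rT\Big(S+\frac d{n_*}\Big).$$

*The upper bound holds with the deterministic choice $\lambda=5\sqrt d$.*

The proof is in Appendix A.4.

**Interpreting the effective count.** If $r\le m$, then $\psi(q_t)\le m^2$, so $q_t\le m$ and (5) becomes $\sum_{t\le N}q_t^2=N$. Since $q_t\le n_*/n_t\le1+q_t$, it follows that

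$$n_{[-2]}\le n_*\le2n_{[-2]}. \tag{6}$$

This gives (2). For equal counts $n$, it reduces to the familiar rate $r(d+T)/(Tn)$.

**Why every penalty pays.** The lower bound uses a family of truths closed under changing signs, exchanging tasks and rotating shared directions. Consider the member whose fit has the largest penalty. None of these operations can increase the penalty there, which constrains the subgradient. To remove the noise of a poorly sampled task, the estimator must then shrink either that task or the tasks that could share its direction. Equation (5) balances the two costs.

### 5.2 The leading constant

**Theorem 2 (Exact asymptotics under strong imbalance).** *Let $r=1$. Along any sequence of problems with*

$$\varepsilon\to0,\qquad n_{[-2]}/n_{[-1]}\to0,\qquad n_{[-2]}S/d\to0,$$

*both $\mathcal E_{\mathrm{cvx}}$ and $\mathcal E(\mathcal J_{\mathrm{cap}})$ equal*

$$(2+o(1))\,\frac{d}{T\,n_{[-2]}}.$$

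The proof is in Appendix A.5. The second condition expresses strong imbalance, and the third makes the first term of (2) negligible. In this regime, no convex penalty improves on capping by any fixed factor greater than one.

## 6 The cost of inverse-square-root weights

**Theorem 3 (Largest improvement over the count-weighted trace norm).** *With the supremum over all counts and all designs satisfying (3),*

$$\sup\ \frac{\mathcal E(\mathcal J_{\mathbf n})}{\mathcal E_{\mathrm{cvx}}}\ \asymp\ \min\Big\{\frac dr,\ \Big(1+\frac Td\Big)\sqrt m\Big\}.$$

*Counts taking at most three values attain this order.*

**Corollary 1 (More observations can increase the risk).** *Let $T\le d$. Give $r$ tasks $n_0$ observations each, and give every other task $n'$ observations. Then*

$$\mathcal E(\mathcal J_{\mathbf n})\lesssim\frac{rd}{Tn_0\sqrt m}\quad\text{if }n'=\lceil\sqrt m\,\rceil n_0,\qquad\quad \mathcal E(\mathcal J_{\mathbf n})\gtrsim\frac{rd}{Tn_0}\quad\text{if }n'\ge16mn_0.$$

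Both proofs are in Appendix A.6.

For $T\le d$, the ratio in Theorem 3 has order $\sqrt m$. In that range, (1) is rate-optimal among convex penalties for the full rank-$r$ class, where $m=1$. It can fail to use the fact that many tasks share each direction. For $m=\lfloor T/(2r)\rfloor$, the largest ratio over $d$ has order $(T/r)^{3/4}$ and is attained at $d\asymp rm^{3/4}$.

**Why capping helps.** For a rank-one truth whose tasks have equal norms, column weights $w_t$ produce the squared-bias term $\lambda^2\sum_tw_t^4/\sum_tw_t^2$ in Lemma 3. With $w_t^2=1/n_t$, the best-sampled tasks drop out of the denominator, although they carry the most information about the shared direction. The cap keeps them in it.

## 7 Estimation beyond convex penalties

For $j\le r$, let $\bar n_j$ be the arithmetic mean of $n_{(j-1)m+1},\dots,n_{jm}$.

**Proposition 1 (A two-stage benchmark).** *A randomized estimator based on taskwise least squares and one singular-value decomposition satisfies*

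$$\sup_{F\in\mathcal M}\mathbb E\|\widehat F-F\|^2\lesssim rS+(d+T)\sum_{j\le r}\frac1{\bar n_j}.$$

The proof is in Appendix A.7. Since $\sum_j1/\bar n_j\le S/m$, this estimator attains the harmonic-mean rate from the introduction when $m\asymp T/r$.

For an example, take $r=1$ and $4\le T=2m\le d$. Give one task $n_0$ observations and all others $8dn_0$. Then $S\asymp1/n_0$ and $n_*\asymp\sqrt T\,n_0$, and the results above give the following risks.

| Estimator | Worst-case excess risk, multiplied by $Tn_0$ |
|---|---|
| Separate least squares | $\asymp d$ |
| Penalty (1), with the best $\lambda$ | $\asymp d$ |
| Capped trace norm, or the best convex penalty | $\asymp d/\sqrt T$ |
| Two-stage estimator | $\lesssim1$ |

## 8 Discussion and conclusion

With the task-balanced loss, capping the counts achieves all the worst-case improvement available from convex penalties, up to constants. Further gains require another loss, a nonconvex penalty or a penalty whose shape depends on the responses.

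The lower bounds use strong signals, as do the least favorable cases of Donoho and Gavish (2014). They are consistent with the fixed-radius guarantees and the experiments of Mohammadigohari (2026).

Assumption (3) requires $n_t\ge d$. The optimal penalty for smaller counts remains open, as does the leading constant for higher rank.

## Appendix A: Core proofs

Three lemmas come first, followed by the results in the order stated.

Let $Z$ have the independent columns $z_t=X_t^\top\xi_t/n_t\sim\mathsf N(0,H_t/n_t)$. The estimator depends on the responses only through $F$ and $Z$. Write $\Delta=\widehat F_\lambda-F$, and let $H\Delta$ be obtained by applying $H_t$ to column $t$. Optimality in (4) and assumption (3) give

$$G:=Z-H\Delta\in\lambda\,\partial R(\widehat F_\lambda),\qquad\|G-Z\|\le(1+\varepsilon)\|\Delta\|. \tag{7}$$

We use two standard Gaussian facts. A centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$, so the Paley–Zygmund inequality gives

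$$\mathbb P\{\|Y\|^2\ge\tfrac12\mathbb E\|Y\|^2\}\ge\tfrac1{12}. \tag{8}$$

If $\Gamma$ is a standard Gaussian $d\times T$ matrix and $b\in[0,1]^T$, then for $u\ge0$,

$$\mathbb P\{\|\Gamma\operatorname{diag}(b)\|_{\mathrm{op}}>\sqrt d+\|b\|+u\}\le e^{-u^2/2}. \tag{9}$$

This combines Gordon's expectation bound (Halko et al., 2011, Proposition 10.1) with Gaussian concentration.

### A.1 Reduction to a normal cone

For a compact set of matrices $\Theta$ and $F\in\Theta$, define

$$\mathcal N_\Theta(F)=\{G:\langle G,F'-F\rangle\le0\text{ for all }F'\in\Theta\}.$$

**Lemma 1 (One lower bound for all penalties and parameters).** *Let $\Theta\subset\mathcal M$ be compact and nonempty. Let $\varphi$ be continuous on $\Theta\times\mathbb R^{d\times T}$, with $\varphi(F,Z)\le\operatorname{dist}(Z,\mathcal N_\Theta(F))$. For every $\rho>0$,*

$$T\mathcal E_{\mathrm{cvx}}\ge\frac{\rho^2}{(1+\varepsilon)^2}\inf_{F\in\Theta}\mathbb P\{\varphi(F,Z)\ge\rho\}.$$

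*Proof.* Fix $0<\delta<\rho/(1+\varepsilon)$ and $C<\infty$. Consider the compact set

$$\mathcal K=\{(F,Z):F\in\Theta,\ \varphi(F,Z)\ge\rho,\ \|Z\|\le C\}.$$

We claim that there is $s_0$ such that, for every $s\ge s_0$ and every penalty, some $F\in\Theta$ has the following property. When the truth is $sF$, we have $\|\widehat F_\lambda-sF\|>\delta$ for all $\lambda>0$ and all $Z$ with $(F,Z)\in\mathcal K$.

Suppose the claim fails for scales $s_k\to\infty$ and penalties $R_k$. For each $k$ and each $F\in\Theta$, choose a noise matrix $Z$ with $(F,Z)\in\mathcal K$ and a parameter $\lambda>0$ for which the estimate $B_{k,F}$ is within $\delta$ of $s_kF$. Let $F_k$ maximize $R_k(B_{k,F})$ over a finite $1/k$-net of $\Theta$. Let $Z_k$ and $G_k$ be the corresponding matrices in (7).

For every $F'$ in the net, the subgradient inequality gives $\langle G_k,B_{k,F'}-B_{k,F_k}\rangle\le0$. Therefore

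$$\langle G_k,F'-F_k\rangle\le\|G_k\|\Big(\frac{2\delta}{s_k}+\frac1k\Big)\qquad\text{for all }F'\in\Theta.$$

Since $\|G_k-Z_k\|\le(1+\varepsilon)\delta$, a subsequence of $(F_k,Z_k,G_k)$ converges. Its limit satisfies $(F,Z)\in\mathcal K$, $G\in\mathcal N_\Theta(F)$ and $\|G-Z\|<\rho$. This contradicts $\varphi(F,Z)\ge\rho$ and proves the claim.

The class $\mathcal M$ is a cone, so every penalty satisfies

$$T\mathcal E(R)\ge\delta^2\Big(\inf_{F\in\Theta}\mathbb P\{\varphi(F,Z)\ge\rho\}-\mathbb P\{\|Z\|>C\}\Big).$$

Let $C\to\infty$ and $\delta\uparrow\rho/(1+\varepsilon)$. ∎

The scale $s_0$ does not depend on $R$. The bound therefore persists if the penalty is told the signal strength.

### A.2 Exchanging tasks between shared directions

Let $\Theta$ consist of all matrices constructed as follows. Partition $\{1,\dots,N\}$ into groups $C_1,\dots,C_r$ of size $m$. Choose unit vectors $u_1,\dots,u_r\in\mathbb R^d$ and signs $v_t$. Put $f_t=v_tu_j$ for $t\in C_j$, and $f_t=0$ for $t>N$.

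This set is compact. Each row space lies in the span of $r$ disjointly supported vectors with $m$ entries equal to $\pm1$. Hence $\Theta\subset\mathcal M$.

For $t\le N$, put $\pi_t=\min\{q_t,m\}/m\in[0,1]$, and define the seminorm $\|G\|_\pi^2=\sum_{t\le N}\pi_t\|g_t\|^2$. By (5),

$$\sum_{t\le N}\pi_tq_t=r,\qquad\|\pi\|\le\sqrt N/m. \tag{10}$$

**Lemma 2 (Removing noise requires shrinkage).** *Let $F\in\Theta$, $G\in\mathcal N_\Theta(F)$ and $a=(\langle g_t,f_t\rangle)_{t\le N}$. Then $\|G\|_\pi\le K\|a\|$ with $K^2=8$. If $r=1$, one may take $K^2=(1+n_*/n_{[-1]})/2$.*

*Proof.* The matrix $F$ maximizes $\langle G,\cdot\rangle$ over $\Theta$. Changing one sign shows that $a_t\ge0$. Let $\bar a$ be the mean of the $a_t$, and choose a group $C_j$ with $\sum_{i\in C_j}a_i\le m\bar a$.

Fix $t\le N$. If $t\in C_j$, put $t'=t$. Otherwise choose $t'\in C_j$ with $a_{t'}\le\bar a$. Define

$$x=\sum_{i\in C_j\setminus\{t'\}}v_ig_i,\qquad A=\langle x,u_j\rangle\in[0,m\bar a],\qquad\alpha_t=a_t+\bar a.$$

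The columns in $C_j\cup\{t\}$ contribute at most $A+\alpha_t$ to $\langle G,F\rangle$.

Construct another member of $\Theta$ in three steps.

1. If $t\ne t'$, exchange their groups, and choose the sign of $t'$ to make its contribution nonnegative.
2. Give $t$ a sign $v$ with $\langle x,vg_t\rangle\ge0$.
3. Replace $u_j$ by a unit vector maximizing the inner product with $x+vg_t$.

Only the columns in $C_j\cup\{t\}$ change. They now contribute at least $\|x+vg_t\|\ge(A^2+\|g_t\|^2)^{1/2}$. Maximality of $F$ gives

$$\|g_t\|^2\le\alpha_t^2+2m\bar a\,\alpha_t.$$

We have $\sqrt N\bar a\le\|a\|$ and $\|\alpha\|\le2\|a\|$. Summing with weights $\pi_t$ and using (10),

$$\|G\|_\pi^2\le\|\alpha\|^2+2m\bar a\|\pi\|\|\alpha\|\le8\|a\|^2.$$

For $r=1$, put $x=\sum_{t\le m}v_tg_t$ and $A=\sum_{t\le m}a_t$. Maximality over the unit vector gives $x=Au_1$. Changing sign $t$ and maximizing again gives $\|x-2v_tg_t\|\le A$, which is $\|g_t\|^2\le Aa_t$. With $q=(q_t)_{t\le m}$, we have $\pi=q/m$ and $\|q\|^2=m$. Thus

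$$\|G\|_\pi^2\le\frac{\langle\mathbf1,a\rangle\langle q,a\rangle}m\le\frac{\|\mathbf1+q\|^2}{4m}\|a\|^2=\frac12\Big(1+\frac1m\sum_{t\le m}q_t\Big)\|a\|^2.$$

The bound $q_t\le n_*/n_t$ completes the proof. ∎

To apply Lemma 1, put $\kappa^2=\max_t\pi_t$ and $\eta(F,Z)^2=\sum_{t\le N}\langle z_t,f_t\rangle^2$. For $G\in\mathcal N_\Theta(F)$, we have $\|a\|\le\eta+\|Z-G\|$ and $\|Z\|_\pi\le K\|a\|+\kappa\|Z-G\|$. Hence

$$\varphi(F,Z):=\frac{\|Z\|_\pi-K\eta(F,Z)}{K+\kappa}\le\operatorname{dist}(Z,\mathcal N_\Theta(F)). \tag{11}$$

By (3), (10) and $1/n_t\ge q_t/n_*$,

$$\mathbb E\|Z\|_\pi^2\ge(1-\varepsilon)\frac{rd}{n_*},\qquad\mathbb E\,\eta^2\le\tfrac32S. \tag{12}$$

### A.3 Risk of a weighted trace norm

Let $W=\operatorname{diag}(w_t)$ with $w_t\ge n_t^{-1/2}$, and define $b\in(0,1]^T$ by $b_t=1/(w_t\sqrt{n_t})$. For $F\in\mathcal M$, let $\Pi$ be the projector onto the row space of $FW$. Put

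$$p_t=\Pi_{tt},\qquad\beta=\sum_tp_tw_t^2,\qquad\gamma=\|\operatorname{diag}(b)\Pi W\|^2\le\beta.$$

If the columns of $V$ are an orthonormal basis of the row space of $F$, then $\Pi=WV(V^\top W^2V)^{-1}V^\top W$. Consequently,

$$\sum_tp_t\le r,\qquad p_t\le\min\Big\{1,\frac{w_t^2}{m\,w_{\min}^2}\Big\}. \tag{13}$$

**Lemma 3 (Bias and variance for general weights).** *Let $R(B)=\|BW\|_*$ and $\lambda=\sqrt{1+\varepsilon}\,\lambda_0$, where $\lambda_0\ge\sqrt d+\|b\|+\sqrt{2\log(2d)}$. Then*

$$\big(\mathbb E\|\Delta\|^2\big)^{1/2}\le\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}\Big[(rS+\lambda_0^2\beta+d\gamma)^{1/2}+w_{\max}\Big].$$

*Proof.* For $G_0\in\lambda\partial R(F)$, monotonicity of the subdifferential and (7) give $\langle Z-G_0,\Delta\rangle\ge(1-\varepsilon)\|\Delta\|^2$. Thus

$$(1-\varepsilon)\|\Delta\|\le\operatorname{dist}(Z,\lambda\partial R(F)).$$

Adding independent centered Gaussian noise to $Z$ gives it the law of $\sqrt{1+\varepsilon}\,YW$, where $Y=\Gamma\operatorname{diag}(b)$. Squared distance to a convex set is convex. By Jensen's inequality, it suffices to bound the root mean square of $\operatorname{dist}(YW,\lambda_0\partial R(F))$ by the bracket in the statement.

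Let $P$ project onto the column space of $F$, and let $O$ be the partial isometry in the polar decomposition of $FW$. Put

$$M=(I-P)Y(I-\Pi),\qquad\theta=\min\{1,\lambda_0/\|Y\|_{\mathrm{op}}\}.$$

The standard description of trace-norm subgradients gives $G_0=(\lambda_0O+\theta M)W\in\lambda_0\partial R(F)$. Moreover,

$$YW-G_0=(PY-\lambda_0O)W+(I-P)Y\Pi W+(1-\theta)MW.$$

The first two terms are orthogonal. Their expected squared norms are at most $rS+\lambda_0^2\beta$ and $d\gamma$, respectively. The last term has norm at most $\sqrt d\,w_{\max}(\|Y\|_{\mathrm{op}}-\lambda_0)_+$. By (9),

$$\mathbb E(\|Y\|_{\mathrm{op}}-\lambda_0)_+^2\le\frac1{2d}\int_0^\infty2xe^{-x^2/2}\,dx=\frac1d.$$

Minkowski's inequality gives the result. ∎

### A.4 The optimal rate

*Proof of Theorem 1.*

**Upper bound.** Take $w_t^2=1/\min\{n_t,\nu\}$. Then $\|b\|^2\le\nu S\le d$, so $\lambda=5\sqrt d$ is admissible in Lemma 3.

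Since $\nu\le n_*$, we have $1\le\nu w_t^2\le1+q_t$. If $q_t>1$, then $t\le N$, because otherwise every term of the sum in (5) would exceed one. For such $t$, (13) gives

$$p_tq_t\le q_t\min\{1,2q_t/m\}\le2\psi(q_t)/m.$$

It follows that

$$\nu\beta\le\sum_tp_t+\sum_{q_t\le1}p_t+\frac2m\sum_{t\le N}\psi(q_t)\le4r.$$

Also $rS\le rd/\nu$ and $w_{\max}^2\le\max\{S,1/\nu\}\le d/\nu$. Lemma 3 yields $\mathbb E\|\Delta\|^2\lesssim rd/\nu$.

**The lower bound $rS$.** Let $\Theta'$ consist of the following matrices, supported on the first $r$ rows. The last $N$ columns are fixed and contain $m$ copies of each of the first $r$ basis vectors. The remaining $r\times(T-N)$ block has arbitrary entries $\pm r^{-1/2}$. The Gram matrix of the first $r$ rows dominates $mI_r$, and every column has norm one. Thus $\Theta'\subset\mathcal M$.

If $G\in\mathcal N_{\Theta'}(F)$, then $G_{it}F_{it}\ge0$ throughout the free block. Lemma 1 therefore applies with

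$$\varphi'(F,Z)=\Big[\sum_{i\le r,\ t\le T-N}\big(-Z_{it}\operatorname{sign}F_{it}\big)_+^2\Big]^{1/2}.$$

The sum $\varphi'(F,Z)^2+\varphi'(F,-Z)^2$ is the squared norm of that block of $Z$. Its mean is at least $rS/4$, because $T-N\ge T/2$ and the counts are nondecreasing. By (8) and symmetry, $\varphi'^2\ge rS/16$ with probability at least $1/24$. Hence $T\mathcal E_{\mathrm{cvx}}\gtrsim rS$.

**The lower bound $rd/n_*$.** If $rd/n_*<4608\,S$, the preceding bound suffices. Otherwise use (11). By (8), (12) and Markov's inequality, the events

$$\|Z\|_\pi^2\ge\frac{rd}{4n_*},\qquad\eta^2\le36S$$

hold together with probability at least $1/12-1/24=1/24$, for every $F\in\Theta$. On their intersection, $K\eta\le\sqrt{288S}\le\frac14\sqrt{rd/n_*}$. Since $K+\kappa<4$, we obtain $\varphi\ge\frac1{16}\sqrt{rd/n_*}$. Lemma 1 gives $T\mathcal E_{\mathrm{cvx}}\gtrsim rd/n_*$. ∎

### A.5 The leading constant

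*Proof of Theorem 2.* By (6), both $h=n_*/n_{[-1]}$ and $\zeta=n_*S/d$ tend to zero. Since $n_*>n_1$, we have $h>1/m$ and $\zeta>1/d$, so $m,d\to\infty$. Averaging $x^2\le(x-1)_+^2+2x$ over $x=n_*/n_t$, $t\le m$, gives

$$1\le(n_*/n_{[-2]})^2\le1+2h.$$

It therefore suffices to prove the statement with $n_*$ in place of $n_{[-2]}$.

**Lower bound.** In (11), take $K^2=(1+h)/2\to1/2$, and note that $\kappa^2\le m^{-1/2}\to0$. By (3),

$$\operatorname{Var}\|Z\|_\pi^2=2\sum_{t\le m}(\pi_t/n_t)^2\operatorname{Tr}H_t^2\le\frac{18}d\big(\mathbb E\|Z\|_\pi^2\big)^2.$$

Also $\mathbb E\eta^2\le\frac32\zeta d/n_*$. Fix $0<c<2$. By (12) and the inequalities of Chebyshev and Markov, $\varphi\ge\sqrt{cd/n_*}$ with probability tending to one, uniformly over $\Theta$. Lemma 1 gives $T\mathcal E_{\mathrm{cvx}}\ge(2-o(1))d/n_*$.

**Upper bound.** Eventually $\nu=n_*$. Then $w_t^2=(1+q_t)/n_*$ and $\|b\|^2\le\zeta d$, so Lemma 3 allows $\lambda_0=(1+o(1))\sqrt d$.

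For $F=0$, we have $\beta=\gamma=0$. Otherwise $\sum_t\ell_t=1$ and $p_t=\ell_tw_t^2/\sum_i\ell_iw_i^2$. Since $\ell_t\le1/m$ and $q_t$ is nonincreasing, $\sum_t\ell_tq_t^2\le m^{-1}\sum_{t\le m}q_t^2=1$. In the same way, $\sum_t\ell_t/n_t\le1/n_{[-1]}$. Hence

$$n_*\beta=\frac{\sum_t\ell_t(1+q_t)^2}{\sum_t\ell_t(1+q_t)}\le2,\qquad\gamma=\beta\sum_tp_tb_t^2\le\beta\,n_*\sum_t\frac{\ell_t}{n_t}\le\beta h.$$

Finally, $w_{\max}^2\le S=\zeta d/n_*$. Lemma 3 gives $T\mathcal E(\mathcal J_{\mathrm{cap}})\le(2+o(1))d/n_*$. ∎

### A.6 Inverse-square-root weights

*Proof of Theorem 3.*

**Upper bound.** As $\lambda\downarrow0$, the estimator converges to separate least squares. Thus

$$T\mathcal E(\mathcal J_{\mathbf n})\le2dS\le\frac{2d}r\cdot\frac{rd}\nu.$$

Lemma 3 with $w_t^2=1/n_t$ and the smallest admissible $\lambda_0$ also gives

$$\mathbb E\|\Delta\|^2\lesssim rS+(d+T)\beta. \tag{14}$$

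For all $q\ge0$, we have $q\le\sqrt m+\psi(q)/\sqrt m$. By (13) and (5),

$$\beta\le\sum_{t\le r}\frac1{n_t}\le\frac1{n_*}\sum_{t\le r}(1+q_t)\le\frac{3r\sqrt m}{n_*}.$$

So (14) is $\lesssim(1+T/d)\sqrt m\,rd/\nu$. Comparing the two bounds with Theorem 1 gives the upper bound on the ratio.

**The example.** Fix an integer $n_0\ge d$ and put $k=\lceil d/r\rceil$. Divide the tasks into three sets:

- $I_1$ has $r$ tasks with count $n_0$.
- $I_2$ has $r(m-1)$ tasks with count $16mn_0$.
- $I_3$ has $T-rm$ tasks with count $kn_0$.

Use any designs satisfying (3). Then $S\le2r(1+T/d)/n_0$. If $n_*$ is replaced in (5) by $n_0\min\{\sqrt m,k\}$, only $I_1$ contributes, and the sum is at most $rm$. Hence $n_*\ge n_0\min\{\sqrt m,k\}$, and Theorem 1 gives

$$T\mathcal E_{\mathrm{cvx}}\lesssim\frac1{n_0}\max\Big\{\frac{rd}{\sqrt m},\ r^2\Big(1+\frac Td\Big)\Big\}.$$

Dividing by this bound, it remains to prove

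$$T\mathcal E(\mathcal J_{\mathbf n})\gtrsim r\max\{d,T\}/n_0. \tag{15}$$

For each $j\le r$, let one column of $F$ in $I_1$ and $m-1$ columns in $I_2$ equal the $j$th basis vector. Put $F_{I_3}=0$. Then $F\in\mathcal M$, and

$$\mathcal J_{\mathbf n}(F)\ge\frac r{\sqrt{n_0}},\qquad\mathcal J_{\mathbf n}(F_{I_2})\le\frac r{4\sqrt{n_0}}.$$

Let $\delta=\frac1{20}\sqrt{r\max\{d,T\}/n_0}$. Take the truth $sF$, with $s$ so large that $2\mathcal J_{\mathbf n}(\Delta)/s\le r/(4\sqrt{n_0})$ whenever $\|\Delta\|\le\delta$.

**A small error forces a small parameter.** Suppose that $\langle Z,F_{I_1}\rangle\le0$ and that some $\lambda$ gives $\|\Delta\|\le\delta$. The matrix $G$ in (7) satisfies $\langle G,B\rangle\le\lambda\mathcal J_{\mathbf n}(B)$ for all $B$, with equality at $B=sF+\Delta$. Therefore

$$\langle G,F_{I_1}\rangle\ge\lambda\Big(\mathcal J_{\mathbf n}(F)-\frac{2\mathcal J_{\mathbf n}(\Delta)}s-\mathcal J_{\mathbf n}(F_{I_2})\Big)\ge\frac{\lambda r}{2\sqrt{n_0}}.$$

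By (7), the left side is at most $\frac32\delta\sqrt r$. Thus $\lambda\sqrt{r/n_0}\le3\delta$.

**A small parameter leaves noise.** Let $I=I_1$ if $T\le d$, and $I=I_3$ otherwise. Norm duality gives $\|GD_{\mathbf n}^{1/2}\|_{\mathrm{op}}\le\lambda$. The ranks of $G_{I_1}$ and $G_{I_3}$ are at most $r$ and $d$, respectively, and $d/k\le r$. In both cases $\|G_I\|\le\lambda\sqrt{r/n_0}\le3\delta$, so (7) gives $\|Z_I\|\le\frac92\delta$.

On the other hand, $|I_3|\ge T/2$ and $k\le2d/r$, so in both cases

$$\mathbb E\|Z_I\|^2\ge\frac{r\max\{d,T\}}{8n_0}=50\delta^2.$$

By (8) and symmetry, $\|Z_I\|\ge5\delta$ and $\langle Z,F_{I_1}\rangle\le0$ hold together with probability at least $1/24$. On this event every $\lambda$ has error greater than $\delta$, which proves (15). ∎

*Proof of Corollary 1.* For $T\le d$, the proof of (15) does not use the counts in $I_3$. It needs only that the counts in $I_2$ are at least $16mn_0$. This gives the second assertion.

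For $n'=\lceil\sqrt m\,\rceil n_0$, (13) gives

$$\beta\le\frac r{n'}+\frac{rn'}{mn_0^2}\lesssim\frac r{n_0\sqrt m}.$$

Also $S\le(r+T/\sqrt m)/n_0\lesssim d/(n_0\sqrt m)$, because $r\sqrt m\le T\le d$. The first assertion follows from (14). ∎

### A.7 The two-stage estimator

*Proof of Proposition 1.* The least-squares estimate of $f_t$ has covariance at most $2I_d/n_t$. Add independent Gaussian noise to make the covariance exactly $2I_d/n_t$. Then add and subtract a further independent Gaussian vector with that covariance. This produces

$$Y_i=F+2\Gamma_iD_{\mathbf n}^{-1/2},\qquad i=1,2,$$

with independent standard Gaussian matrices $\Gamma_i$. Let $\widehat P$ project onto the leading $r$ left singular vectors of $Y_1D_{\mathbf n}^{1/2}$, and put $\widehat F=\widehat PY_2$. By independence,

$$\mathbb E\|\widehat F-F\|^2=4rS+\mathbb E\|(I-\widehat P)F\|^2.$$

The $(r+1)$st singular value of $Y_1D_{\mathbf n}^{1/2}$ is at most $2\|\Gamma_1\|_{\mathrm{op}}$. Hence $\|(I-\widehat P)FD_{\mathbf n}^{1/2}\|_{\mathrm{op}}\le4\|\Gamma_1\|_{\mathrm{op}}$.

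With $V$ as in Appendix A.3, write $(I-\widehat P)F=CV^\top$ and $A=V^\top D_{\mathbf n}V$. Then $\|CA^{1/2}\|_{\mathrm{op}}\le4\|\Gamma_1\|_{\mathrm{op}}$, and (9) gives

$$\mathbb E\|C\|^2\le16\,\mathbb E\|\Gamma_1\|_{\mathrm{op}}^2\operatorname{Tr}A^{-1}\lesssim(d+T)\operatorname{Tr}A^{-1}.$$

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $A$. The sum of the first $i$ equals $\operatorname{Tr}(D_{\mathbf n}P')$ for a rank-$i$ projector $P'\preceq VV^\top$. The diagonal entries of $P'$ lie in $[0,1/m]$ and sum to $i$, so $\sum_{j\le i}\mu_j\ge\sum_{j\le i}\bar n_j$. Convexity of $1/x$ and summation by parts now give

$$\sum_{j\le\operatorname{rank}F}\Big(\frac1{\bar n_j}-\frac1{\mu_j}\Big)\ge\sum_{j\le\operatorname{rank}F}\frac{\mu_j-\bar n_j}{\mu_j^2}\ge0.$$

Thus $\operatorname{Tr}A^{-1}\le\sum_{j\le r}1/\bar n_j$, which proves the proposition. ∎
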